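# A Short Derivation of the Quality Gain of Simultaneous Perturbation Stochastic Approximation on the Noisy Sphere Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis by Finck and Beyer of Simultaneous Perturbation Stochastic Approximation (SPSA) on the noisy sphere rests on one formula, the expected fitness gain of an iteration. Here this formula is obtained from a single addition of variances, applied to one coordinate of the new search point. The proof covers symmetric ±1 perturbations in every finite dimension and any number of averaged gradient samples. The noise needs only to be independent and centered, with finite variance. The one-step convergence criteria and optimal step sizes for three noise models follow together. The ingredients of the proof are known; the contribution is a shorter route to the result.

*Keywords:* stochastic gradient approximation, noisy optimization, quality gain, sphere model

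## 1. Introduction

Strategies for noisy optimization can be compared by calculating how much each gains in one iteration on a common test function. Finck and Beyer [1] carried out this calculation for Spall's SPSA [2, 3] on the sphere. Their main result is the *quality gain* formula, the boxed Eq. (25) of [1]. (The two numbered theorems in their Appendix A are background quoted from Spall.) From this formula they obtain convergence criteria, optimal step sizes and approximate dynamics for

- the noise-free model,
- the constant noise model,
- the state-dependent noise model.

Their derivation splits the update into radial and perpendicular parts and then evaluates two moments of the gradient estimate. Later work on random gradient estimates contains quicker ways to evaluate such moments [4, 5, 6].

The proof below avoids these intermediate moments. Once one sign per gradient sample is held fixed, a coordinate of the new search point is a constant plus independent centered terms, so its mean square can be read off. The separation of a coordinate from the others is an old device. Spall uses it to bound the bias of SPSA [2, 3]. The closest calculation known to me is that of Baston and Nakatsukasa [7, Sections 2.4 and 6], who write the error in a randomized estimate of a diagonal matrix entry as a weighted sum of independent signs.

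Section 2 fixes the algorithm and the assumptions. Section 3.1 contains the whole proof, and the rest of Section 3 draws the consequences. Section 4 compares the proof with the earlier ones, and Section 5 concludes. Equation $n$ of [1] is cited as (FB $n$).

## 2. The SPSA Algorithm and the Noise Models

Let $\mathbf x\in\mathbb R^N$ be the current search point and $R=\|\mathbf x\|$. An iteration uses step sizes $a,c>0$ and $W\ge1$ perturbation vectors $\boldsymbol\Delta_w=(\Delta_{w1},\dots,\Delta_{wN})^{\mathrm T}$. The algorithm observes the noisy values

$$y_{w\pm}=\|\mathbf x\pm c\boldsymbol\Delta_w\|^2+\epsilon_{w\pm},\qquad w=1,\dots,W,$$

and moves to the point $\mathbf x'$ with coordinates

$$x_i'=x_i-\frac aW\sum_{w=1}^W\frac{y_{w+}-y_{w-}}{2c\,\Delta_{wi}}. \tag{1}$$

Write $\epsilon_w=\epsilon_{w+}-\epsilon_{w-}$. In each iteration the following is assumed, conditionally on the past.

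**(A)** All the variables $\Delta_{wj}$ and $\epsilon_w$ are mutually independent. Each $\Delta_{wj}$ equals $+1$ or $-1$ with probability $1/2$. Each $\epsilon_w$ has mean zero and variance $\tilde\sigma^2<\infty$, which may depend on $\mathbf x$.

In [1] the errors $\epsilon_{w\pm}$ are independent centered normal variables with standard deviation $\sigma_\epsilon$, so (A) holds with $\tilde\sigma^2=2\sigma_\epsilon^2$. The three noise models are

$$\sigma_\epsilon=0,\qquad \sigma_\epsilon=\text{const.}>0,\qquad \sigma_\epsilon=2\sigma_\epsilon^*R^2/N\ \text{ with constant }\sigma_\epsilon^*>0.$$

As in [1], the state-dependent noise strength is taken at $\mathbf x$ and not at the test points.

## 3. Analysis of the Behavior on the Sphere

### 3.1. Deriving the Quality Gain

The quantity to be determined is $q=R^2-\mathrm E\|\mathbf x'\|^2$ for given $\mathbf x$.

Insert $y_{w+}-y_{w-}=4c\sum_jx_j\Delta_{wj}+\epsilon_w$ into (1). In the term $j=i$ the perturbation cancels, which leaves

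$$x_i'=(1-2a)x_i-\frac aW\sum_{w=1}^W\frac1{\Delta_{wi}}\Bigg(\sum_{j\ne i}2x_j\Delta_{wj}+\frac{\epsilon_w}{2c}\Bigg). \tag{2}$$

Condition on the divisors $\Delta_{1i},\dots,\Delta_{Wi}$. By (A), the right-hand side is then a constant plus a sum of independent centered terms, whose variances add. Whatever the signs of the divisors, this gives

$$\mathrm E\big[x_i'^{\,2}\big]=(1-2a)^2x_i^2+\frac{a^2}W\Bigg(4(R^2-x_i^2)+\frac{\tilde\sigma^2}{4c^2}\Bigg). \tag{3}$$

Summation over $i$ yields

$$\mathrm E\|\mathbf x'\|^2=\Big((1-2a)^2+\frac{4a^2(N-1)}W\Big)R^2+\frac{a^2N\tilde\sigma^2}{4Wc^2}. \tag{4}$$

Subtracting (4) from $R^2$ completes the proof of (FB 25):

**Theorem (quality gain).** *Under (A), for all $N,W\ge1$, all $a,c>0$ and all $\mathbf x\in\mathbb R^N$,*

$$\boxed{\,q=4aR^2\Big(1-\frac aW(N+W-1)\Big)-\frac{a^2N\tilde\sigma^2}{4Wc^2}\,}. \tag{5}$$

In the three noise models the right-hand side depends on $\mathbf x$ only through $R$. It is therefore also the expected gain given $R$, which is the form used in [1].

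### 3.2. Convergence Criteria and Optimal Step Sizes

The criterion used in [1] is $q>0$. For $R>0$, Eq. (5) is the parabola

$$q=4R^2a\Big(1-\frac a{\hat a}\Big),\qquad \hat a=\frac{W}{N+W-1+\eta},\qquad \eta=\frac{N\tilde\sigma^2}{16c^2R^2}. \tag{6}$$

Hence $q>0$ if and only if $a<\hat a$, and the gain is largest at $a=\hat a/2$. The noise model enters only through $\eta$:

| Noise model | $\eta$ | $a<\hat a$ is | $a=\hat a/2$ is |
|---|---|---|---|
| noise-free | $0$ | (FB 28) | (FB 30) |
| constant | $N\sigma_\epsilon^2/(8c^2R^2)$ | (FB 32) | (FB 36) |
| state-dependent | $\sigma_\epsilon^{*2}R^2/(2Nc^2)$ | (FB 40) | (FB 43) |

Now suppose that

$$a<\frac W{N+W-1}. \tag{7}$$

Solving $a<\hat a$ for $R^2$ gives, for constant and state-dependent noise respectively,

$$R^2>f_{\min}:=\frac{aN\sigma_\epsilon^2}{8c^2\big(W-a(N+W-1)\big)},\qquad
R^2<f_{\max}:=\frac{2Nc^2\big(W-a(N+W-1)\big)}{a\sigma_\epsilon^{*2}}. \tag{8}$$

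These are (FB 33) and (FB 41). Solved for the noise strength, they become (FB 34) and (FB 42).

### 3.3. Determining the Dynamics by Iteration

In [1] the behavior over many iterations is approximated by differential equations. Rigorous counterparts follow by iterating (4). This part is not needed for the theorem.

Let $N\ge2$, let $f_t=\|\mathbf x^{(t)}\|^2$, and fix a starting point with $f_1>0$. The step sizes are $a_t=a_0(t+A)^{-\alpha}$ and $c_t=c_0t^{-\gamma}$, where $a_0,c_0>0$, $A\ge0$ and $\alpha,\gamma\in[0,1]$. Put

$$\rho_t=(1-2a_t)^2+\frac{4a_t^2(N-1)}W>0,\qquad P_t=\prod_{s=1}^{t-1}\rho_s.$$

The index is dropped from constant sequences, and $u_t\asymp v_t$ means that $u_t/v_t$ lies between two positive constants for large $t$. For $\alpha>0$ one has $\ln\rho_s=-4a_s+O(a_s^2)$. Consequently,

$$P_t\ \begin{cases}=\rho^{\,t-1},&\alpha=0,\\[2pt] =\exp\Big(-(1+o(1))\dfrac{4a_0}{1-\alpha}\,t^{1-\alpha}\Big),&0<\alpha<1,\\[4pt] \asymp t^{-4a_0},&\alpha=1.\end{cases} \tag{9}$$

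In the first case, $\rho<1$ is equivalent to (7).

**Noise-free model.** Eq. (4) gives $\mathrm Ef_t=f_1P_t$. Together with (9), this is the counterpart of (FB 49).

**Constant noise.** Here $\mathrm Ef_{t+1}=\rho_t\,\mathrm Ef_t+b_t$ with $b_t=a_t^2N\sigma_\epsilon^2/(2Wc_t^2)$. Dividing by $P_{t+1}$ and summing gives

$$\mathrm Ef_t=P_t\Big(f_1+\sum_{s=1}^{t-1}\frac{b_s}{P_{s+1}}\Big). \tag{10}$$

If $\alpha=\gamma=0$ and (7) holds, then $b/(1-\rho)=f_{\min}$, so

$$\mathrm Ef_t=f_{\min}+(f_1-f_{\min})\rho^{\,t-1}. \tag{11}$$

This is the exact form of (FB 55), and it has the limit (FB 56).

If $\alpha=1$, the summands in (10) are $\asymp s^{4a_0+2\gamma-2}$. Hence

$$\mathrm Ef_t\asymp\begin{cases}t^{2\gamma-1},&4a_0>1-2\gamma,\\ t^{-4a_0}\ln t,&4a_0=1-2\gamma,\\ t^{-4a_0},&4a_0<1-2\gamma.\end{cases} \tag{12}$$

Both powers occur in (FB 57). The rate $t^{2\gamma-1}$ given in (FB 58) holds only in the first case.

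**State-dependent noise.** With $\mathrm E_t$ denoting the expectation given the run up to $\mathbf x^{(t)}$, Eq. (4) reads

$$\mathrm E_tf_{t+1}=\rho_tf_t+d_tf_t^2,\qquad d_t=\frac{2a_t^2\sigma_\epsilon^{*2}}{NWc_t^2}. \tag{13}$$

This is not a closed recursion for $\mathrm Ef_t$, and the approximations (FB 64) and (FB 66) are not claimed here as identities. Indeed, for normal noise and constant step sizes satisfying (7), one has $\mathrm Ef_t\to\infty$.

The predicted rates do hold as upper bounds, with high probability, when the start is close to the optimum. If $D:=\sum_{t\ge1}d_tP_t/\rho_t$ is finite, then

$$\Pr\big(f_t\le P_t/D\ \text{ for all }t\big)\ \ge\ 1-\mathrm e\,Df_1. \tag{14}$$

Appendix A proves both (14) and the divergence of the mean. The sum $D$ is finite in the two cases treated in [1]:

- For $\alpha=\gamma=0$ with (7), one has $f_{\max}=(1-\rho)/d$ and $D=1/(\rho f_{\max})$. The bound is $f_t\le f_{\max}\rho^{\,t}$, the exponential decay expressed by (FB 65).
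- For $\alpha=1$ and $\gamma<1/2$, the summands are $\asymp t^{2\gamma-2-4a_0}$. The bound is $f_t=O(t^{-4a_0})$, as in (FB 67).

## 4. Comparison with Earlier Derivations

Write the update as $\mathbf x'=\mathbf x-a\mathbf g$, where $\mathbf g$ is the average of the single estimates $\mathbf g_1,\dots,\mathbf g_W$.

The original derivation occupies (FB 9)–(FB 23) and the twenty equations of Appendix B in [1]. It decomposes the step geometrically and calculates the mean radial part. It then expands $\|\mathbf g\|^2$ into seven kinds of terms, which contain products of up to four perturbation components. None of these steps occurs in Section 3.1.

A more demanding benchmark is the shortest proof I can assemble from the later literature. It has four steps:

1. From $\mathrm E[\boldsymbol\Delta_w\boldsymbol\Delta_w^{\mathrm T}]=\mathbf I$, show that $\mathrm E\mathbf g_w=2\mathbf x$.
2. From $\|\boldsymbol\Delta_w\|^2=N$ and an addition of variances, show that $\mathrm E\|\mathbf g_w\|^2=N\big(4R^2+\tilde\sigma^2/(4c^2)\big)$. See [6, Appendix C.6] for noise-free spherical perturbations.
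3. Center the samples and add variances again, to get $\mathrm E\|\mathbf g\|^2=4R^2+(\mathrm E\|\mathbf g_1\|^2-4R^2)/W$. See [4, proof of Corollary 2].
4. Expand $\|\mathbf x-a\mathbf g\|^2$ and substitute the results of steps 1 and 3.

Step 2 can also be done by coordinates, as Belouze [5] does without noise. The variance calculation in [7, Section 2.4] is of the same kind. Both first find the mean and then expand the square of a single sample.

Section 3.1 replaces the three expectation calculations and the final assembly by the one calculation (3). Because the split is applied to the new iterate, the mean appears as the constant term and no cross term $\mathbf x^{\mathrm T}\mathbf g$ arises. Because the divisors are held fixed, the other coordinates, the noise and the $W$ samples form a single linear combination of independent variables. The four-step proof is already short, so the saving over it is modest, while the saving over [1] is large.

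The argument also does not depend on the constant norm used in step 2. In (A), replace the signs by any identically distributed centered variables with finite $m_2=\mathrm E\Delta^2$ and $m_{-2}=\mathrm E\Delta^{-2}$. Eq. (2) is unchanged, and its variance given the divisors is

$$\frac{a^2}{W^2}\sum_{w=1}^W\Delta_{wi}^{-2}\Big(4m_2(R^2-x_i^2)+\frac{\tilde\sigma^2}{4c^2}\Big).$$

Averaging over the divisors and summing over $i$ shows that (5) holds with $N-1$ replaced by $m_2m_{-2}(N-1)$ and $\tilde\sigma^2$ replaced by $m_{-2}\tilde\sigma^2$. One-iteration errors for non-Bernoulli perturbations were studied earlier by Cao [8].

## 5. Summary and Conclusion

The quality gain formula of Finck and Beyer was proved in full, and without assuming normal noise, by reading off the mean square of one coordinate. The proof also explains the three terms of (4):

a) $(1-2a)^2R^2$ is the result of an exact gradient step;

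b) $4a^2(N-1)R^2/W$ arises because each coordinate disturbs the other $N-1$;

c) $a^2N\tilde\sigma^2/(4Wc^2)$ is the measurement noise, which reaches all $N$ coordinates.

The one-step criteria and optimal step sizes are the positive zero and the vertex of one parabola. Iteration gives the exact mean dynamics for zero and constant noise. For state-dependent noise it gives upper bounds that hold with high probability from starting points near the optimum, under the step size conditions of Section 3.3.

## Appendix A. Dynamics under State-Dependent Noise

**Proof of (14).** The proof is a standard truncation argument. It uses Ville's inequality [9]: a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\Pr(\sup_tM_t\ge1)\le\mathrm EM_1$.

Put $Y_t=f_t/P_t$, $h_t=d_tP_t/\rho_t$ and $D_t=\sum_{s\ge t}h_s$, so that $D_1=D$. Eq. (13) becomes $\mathrm E_tY_{t+1}=Y_t(1+h_tY_t)$. Define

$$M_t=\min\big\{1,\ DY_t\exp(D_t/D)\big\}.$$

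If $M_t=1$, then $\mathrm E_tM_{t+1}\le M_t$ trivially. If $M_t<1$, then $Y_t<1/D$, and therefore

$$\mathrm E_tM_{t+1}\le DY_t\,(1+h_t/D)\exp(D_{t+1}/D)\le DY_t\exp(D_t/D)=M_t.$$

Thus $(M_t)$ is a nonnegative supermartingale with $M_1\le\mathrm e\,Df_1$. With probability at least $1-\mathrm e\,Df_1$, all $M_t$ are smaller than $1$. On this event $f_t<P_t/D$ for all $t$. ∎

**Divergence of the mean.** Let $\alpha=\gamma=0$, assume (7), and let the noise be normal. Since $f_1>0$, the variable $\epsilon_1$ of the first iteration has positive variance. It enters (2) with a nonzero coefficient and is independent of the other variables. Hence the event $B=\{f_2\ge2f_{\max}\}$ has positive probability.

For $t\ge2$ put $\mu_t=\mathrm E[f_t\mid B]$. Eq. (13) and Jensen's inequality give

$$\mu_{t+1}\ge\mu_t(\rho+d\mu_t).$$

Since $\mu_2\ge2f_{\max}$ and $d\,f_{\max}=1-\rho>0$, induction yields $\mu_t\ge2f_{\max}(2-\rho)^{t-2}$. Therefore $\mathrm Ef_t\ge\Pr(B)\,\mu_t\to\infty$. ∎
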